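\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Hb}{H_{\mathrm{BAI}}}
\newcommand{\Hp}{H_{\mathrm{pri}}}
\newcommand{\tmu}{\widetilde{\mu}}

\title{Short Proofs of the Error Bounds for Fixed-Budget\\
Differentially Private Best Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit best arm identification (BAI) in $d$-dimensional linear bandits with a fixed budget $T$ under $\varepsilon$-differential privacy ($\varepsilon$-DP). Chen, Karthik, Chee and Tan (2024) proved that their policy \textsc{DP-BAI} errs with probability $\exp(-\Omega(T/((\Hb+\Hp)\log d)))$, where $\Hb$ and $\Hp$ measure the statistical difficulty and the cost of privacy. They also proved that none of $\log d$, $\Hb$ and $\Hp$ can be replaced by a smaller power of itself. We give short, self-contained proofs of both theorems. The upper bound follows from one Chernoff bound and a union bound. The lower bound follows from one explicit family of $d$ Bernoulli instances, and uses privacy only by applying its definition $T$ times. It needs no auxiliary policy and no private change-of-measure lemma. Both statements come out slightly stronger: the upper bound has a better constant and an explicit threshold on $T$, and the lower bound does not assume consistency.
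\end{abstract}

\section{Introduction}
In a multi-armed bandit, a decision maker learns about several unknown reward distributions, or arms, by sampling them one at a time \citep{lattimore2020}. In {\em fixed-budget} best arm identification \citep{audibert2010,karnin2013}, the number of samples is set in advance, and the decision maker is judged by the probability of failing to name the arm with the largest mean. \citet{chen2024} studied this problem for linear bandits under differential privacy \citep{dwork2014}. Their main result is a pair of theorems: an upper bound for a policy called \textsc{DP-BAI} (their Theorem~4.2), and a minimax lower bound (their Theorem~4.7).

\medskip\noindent\textbf{Motivation:}
Both original proofs have many parts. The proof of the upper bound has separate concentration arguments for the two sampling rules of the policy, and within each, for the sampling error and the privacy noise. It then has separate counting arguments for the early and the late phases. The proof of the lower bound imports the theorem of \citet{carpentier2016} for two of its three cases. For the third, it builds a second family of instances and an ``early stopping'' version of the policy, and adapts a lemma of \citet{karwa2017}. We show that the two theorems require much less.

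\medskip\noindent\textbf{Problem Setup:}
There are $K$ arms with rewards in $[0,1]$, whose means depend linearly on known feature vectors in $\mathbb{R}^d$. A policy makes $T$ pulls and then recommends an arm. The pulls and the recommendation, taken together, must be $\varepsilon$-DP with respect to the rewards. Section~\ref{sec:notation} gives the details.

\medskip\noindent\textbf{Overview of Prior Works:}
\citet{audibert2010} analyse successive elimination by a union bound, and \citet{shahrampour2017} extend this to general elimination schedules. We use their argument in place of the counting argument of \citet{karnin2013}, which is the one that appears in \citet{chen2024}. The maximum-determinant bases in \textsc{DP-BAI} are the barycentric spanners of \citet{awerbuch2008}, and we bound their coefficients by the usual determinant argument, as \citet{chen2024} do.

For lower bounds, we take from \citet{carpentier2016} the idea of reflecting the mean of an under-sampled arm about $1/2$. A similar construction appears in \citet{kaufmann2016}, together with the inequality of \citet{bretagnolle1979}. \citet{barrier2023} and \citet{degenne2023} give streamlined versions of the Carpentier--Locatelli argument, which still weigh each alternative instance by its own complexity. Our gaps, which are proportional to $\sqrt{k}$, are the extremal case in the comparison of hardness measures by \citet{audibert2010}. Two-point bounds from group privacy are standard; see \citet{acharya2021}. Recent work on private BAI develops sharper change-of-measure inequalities, for fixed confidence \citep{azize2026,jourdan2025} and for fixed-budget policies with an instance-independent limiting allocation \citep{chen2026}. We do not need them.

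\medskip\noindent\textbf{Our Contributions:}
All our tools are classical. The simplification comes from three observations.
\begin{enumerate}
\item In every phase of \textsc{DP-BAI}, and under either sampling rule, two arms are compared through a linear form that obeys the same norm bound. One Chernoff bound therefore covers all phases and both sources of noise.
\item Since $\Hb$ is a maximum rather than a sum, the factor $\log d$ already appears on a family whose members share one bound on their hardness. The complexities of individual instances need not be computed.
\item On the same family, the crude bound $e^{-\varepsilon T}$ from group privacy already rules out every power of $\Hp$ below one.
\end{enumerate}
Each proof takes about a page. Beyond elementary probability and linear algebra, the only result quoted is Hoeffding's lemma.

\section{Notations and Preliminaries}
\label{sec:notation}
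We work in the model of \citet{chen2024}. Write $[K]=\{1,\dots,K\}$, $x\wedge y=\min\{x,y\}$ and $x\vee y=\max\{x,y\}$. Let $K\ge3$ and $d\ge 2$. Arm $i\in[K]$ has a known feature vector $\mathbf a_i\in\mathbb R^d$ and a reward distribution $\nu_i$ on $[0,1]$ with mean $\mu_i=\mathbf a_i^\top\boldsymbol\theta^*$. An {\em instance} is a tuple $v=((\mathbf a_i)_{i},(\nu_i)_{i},\boldsymbol\theta^*,\varepsilon)$ with $\varepsilon>0$. The set $\mathcal P$ consists of all instances in which a single arm $i^*=i^*(v)$ has the largest mean. As in \citet{chen2024}, the parameters $K$, $d$ and $\varepsilon$ vary over $\mathcal P$.

\medskip\noindent\textbf{The Fixed-Budget Regime:}
The rewards form a $K\times T$ table of independent entries $X_{i,n}\sim\nu_i$, and the $n$th pull of arm $i$ reveals $X_{i,n}$. A policy $\pi$ is told $T$, $\varepsilon$ and the feature vectors. It pulls arms $A_1,\dots,A_T$ and recommends an arm $\hat I_T$, each choice being a randomised function of the earlier pulls and their rewards. We write $N_i$ for the total number of pulls of arm $i$, and $\PP_v^\pi$ for probability under $v$ and $\pi$.

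\medskip\noindent\textbf{The $\varepsilon$-Differential Privacy Constraint:}
Let $\pi(\mathbf x)=(A_1,\dots,A_T,\hat I_T)$ be the random output of $\pi$ on a fixed table $\mathbf x\in[0,1]^{K\times T}$. We call $\pi$ {\em private} if, whenever it is run with parameter $\varepsilon$,
\begin{equation}
\PP(\pi(\mathbf x)\in\mathcal S)\le e^{\varepsilon}\,\PP(\pi(\mathbf x')\in\mathcal S)
\label{eq:dp}
\end{equation}
for all $\mathcal S\subseteq[K]^{T+1}$ and all tables $\mathbf x,\mathbf x'$ that differ in one entry.

\section{The Methodology of Chen et al.}
\label{sec:policy}
We recall the \textsc{DP-BAI} policy, which eliminates arms over $M$ phases.

\medskip\noindent\textbf{The \textsc{Max-Det} Collection:}
Suppose that the feature vectors of a set of arms span a space of dimension $d'$. A {\em \textsc{Max-Det} collection} consists of $d'$ of these arms whose feature vectors, written in a basis of that space, have the largest absolute determinant. The choice of basis is immaterial, and the selected vectors themselves form a basis.

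\medskip\noindent\textbf{Policy-Specific Notations:}
Put $g_0=K\wedge\lceil d^2/4\rceil$, $h_0=K-g_0$ and $\lambda=2\vee h_0^{1/\log d}$. For $i\ge1$, put $g_i=\lceil g_{i-1}/2\rceil$ and $h_i=\lceil (h_{i-1}+1)/\lambda\rceil-1$. Let
\[
M_1=\min\{i\ge1:h_i=0\},\qquad M=M_1+\min\{i\ge 1:g_i=1\}-1,
\]
so that $M=O(\log d)$, and let $T'=T-M_1d-(M-M_1)\lceil d^2/4\rceil$. The number of arms active in phase $p$ is $s_p=g_0+h_{p-1}$ for $1\le p\le M_1$, and $s_p=g_{p-M_1}$ for $M_1<p\le M+1$. We use only the following properties of this schedule:
\begin{equation}
K=s_1\ge\dots\ge s_{M+1}=1,\qquad s_p\wedge d^2\le 8s_{p+1}\quad\text{for all }p\in[M].
\label{eq:schedule}
\end{equation}
The last inequality holds because $s_{p+1}\ge g_0/2\ge(K\wedge d^2)/8$ for $p\le M_1$, and $s_{p+1}\ge s_p/2$ for $p>M_1$.

\medskip\noindent\textbf{Policy Description:}
Start with $\mathcal A_1=[K]$. In phase $p\in[M]$, let $d_p=\dim\operatorname{span}\{\mathbf a_i:i\in\mathcal A_p\}$ and proceed as follows, breaking ties by a fixed rule.
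\begin{enumerate}
\item If $d_p^2<s_p$, let $\mathcal B_p$ be a \textsc{Max-Det} collection of $\mathcal A_p$, and write $\mathbf a_i=\sum_{k\in\mathcal B_p}\alpha_{i,k}\mathbf a_k$ for $i\in\mathcal A_p$. Otherwise let $\mathcal B_p=\mathcal A_p$ and $\alpha_{i,k}=\mathbf 1_{\{i=k\}}$. In both cases, $\mu_i=\sum_{k\in\mathcal B_p}\alpha_{i,k}\mu_k$.
\item Pull each $k\in\mathcal B_p$ exactly $n=\lceil T'/(M|\mathcal B_p|)\rceil$ times. Let $\tmu_k$ be the average of these $n$ rewards plus independent Laplace noise with density $\frac{n\varepsilon}{2}e^{-n\varepsilon|z|}$.
\item Set $\tmu_i=\sum_{k\in\mathcal B_p}\alpha_{i,k}\tmu_k$ for $i\in\mathcal A_p$. The $s_{p+1}$ arms with the largest $\tmu_i$ form $\mathcal A_{p+1}$.
\end{enumerate}
The recommendation is the single arm in $\mathcal A_{M+1}$. Any unused pulls go to a fixed arm and are ignored.

\section{Theoretical Results}
For completeness, we first record the privacy guarantee \citep[Proposition~4.1]{chen2024}. The standard argument is given in Appendix~\ref{app:privacy}.

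\begin{proposition}
\label{prop:privacy}
\textsc{DP-BAI} is private.
\end{proposition}

\subsection{The Hardness Parameter}
Let $\Delta_i=\mu_{i^*}-\mu_i$, and list these gaps in order as $0=\Delta_{(1)}<\Delta_{(2)}\le\dots\le\Delta_{(K)}$. The hardness of $v$ is $H=\Hb(v)+\Hp(v)$, where
\begin{equation}
\Hb(v)=\max_{2\le k\le d^2\wedge K}\frac{k}{\Delta_{(k)}^2},\qquad
\Hp(v)=\max_{2\le k\le d^2\wedge K}\frac{k}{\varepsilon\Delta_{(k)}}.
\label{eq:hardness}
\end{equation}

\subsection{Upper Bound on the Error Probability of \textsc{DP-BAI}}
\begin{theorem}
\label{thm:upper}
For every $v\in\mathcal P$ and every $T$ with $T'>0$,
\begin{equation}
\PP_v^{\textsc{DP-BAI}}(\hat I_T\ne i^*)\le 3KM\exp\Big(-\frac{T'}{25MH}\Big).
\label{eq:upper}
\end{equation}
In particular, as soon as $T'\ge 41MH\log(3KM)$,
\begin{equation}
\PP_v^{\textsc{DP-BAI}}(\hat I_T\ne i^*)\le \exp\Big(-\frac{T'}{65MH}\Big).
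\label{eq:upper65}
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:upper}. Theorem~4.2 of \citet{chen2024} is the assertion that \eqref{eq:upper65} holds for all sufficiently large $T$.

\begin{remark}
The proof works for any schedule satisfying \eqref{eq:schedule} and any value of $T'>0$. It is therefore unaffected by conventions in the indexing of the phases, and by the number $T-T'$ of pulls set aside for rounding. For instance, it covers $T'=T-Md^2$, which always keeps the policy within budget because $|\mathcal B_p|\le d^2$.
\end{remark}

\subsection{Lower Bound on the Error Probability}
\begin{theorem}
\label{thm:lower}
Let $c>0$, and let $\beta_1,\beta_2,\beta_3\in[0,1]$ satisfy $\beta_1+\beta_2+\beta_3<3$. For $v\in\mathcal P$ of dimension $d$, put
\[
D(v)=c\,(\log d)^{\beta_1}\big(\Hb(v)^{\beta_2}+\Hp(v)^{\beta_3}\big).
\]
There are a finite set $\mathcal V\subset\mathcal P$ and a number $T_0$ such that, for every private policy $\pi$ and every $T\ge T_0$, some $v\in\mathcal V$ satisfies
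\begin{equation}
\PP_v^\pi(\hat I_T\ne i^*(v))>\exp\big(-T/D(v)\big).
\label{eq:lower}
\end{equation}
Hence
\begin{equation}
\inf_{\pi\text{ private}}\ \liminf_{T\to\infty}\ \sup_{v\in\mathcal P}\ \PP_v^\pi(\hat I_T\ne i^*(v))\,e^{T/D(v)}\ge1.
\label{eq:minimax}
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:lower}. This contains Theorem~4.7 of \citet{chen2024}. There, $\pi$ is also assumed to be {\em consistent}, meaning that its error probability tends to zero on every instance, and the threshold on $T$ may depend on $\pi$.

\section{Conclusions and Future Work}
The error bound for \textsc{DP-BAI} rests on one property of its schedule and one norm bound. Its tightness in $\log d$, $\Hb$ and $\Hp$ can be read off a single family of instances, by letting $d\to\infty$ or $\varepsilon\to0$. The price of the union bound is the prefactor $K$ in \eqref{eq:upper}. This affects only the threshold on $T$ in \eqref{eq:upper65}, but it would be useful to reduce it by an equally short argument when $K$ is much larger than $d$.

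\begin{thebibliography}{99}
\small
\bibitem[Acharya et al.(2021)]{acharya2021}
J.~Acharya, Z.~Sun and H.~Zhang. Differentially private Assouad, Fano, and Le Cam. In {\em ALT}, 2021. arXiv:2004.06830.

\bibitem[Audibert et al.(2010)]{audibert2010}
J.-Y.~Audibert, S.~Bubeck and R.~Munos. Best arm identification in multi-armed bandits. In {\em COLT}, 2010.

\bibitem[Awerbuch and Kleinberg(2008)]{awerbuch2008}
B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. {\em Journal of Computer and System Sciences}, 74(1):97--114, 2008.

\bibitem[Azize et al.(2026)]{azize2026}
A.~Azize, M.~Jourdan, A.~Al~Marjani and D.~Basu. Differentially private best-arm identification. {\em Journal of Machine Learning Research}, 27, 2026. arXiv:2406.06408.

\bibitem[Barrier et al.(2023)]{barrier2023}
A.~Barrier, A.~Garivier and G.~Stoltz. On best-arm identification with a fixed budget in non-parametric multi-armed bandits. In {\em ALT}, 2023. arXiv:2210.00895.

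\bibitem[Bretagnolle and Huber(1979)]{bretagnolle1979}
J.~Bretagnolle and C.~Huber. Estimation des densit\'es: risque minimax. {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 47:119--137, 1979.

\bibitem[Carpentier and Locatelli(2016)]{carpentier2016}
A.~Carpentier and A.~Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. In {\em COLT}, 2016. arXiv:1605.09004.

\bibitem[K.~Chen et al.(2026)]{chen2026}
K.~Chen, J.~Bian, Y.~Wu and V.~Y.~F.~Tan. Asymptotically optimal best arm identification with fixed-budget under differential privacy. arXiv:2610.04600, 2026.

\bibitem[Chen et al.(2024)]{chen2024}
Z.~Chen, P.~N.~Karthik, Y.~M.~Chee and V.~Y.~F.~Tan. Fixed-budget differentially private best arm identification. arXiv:2401.09073, 2024.

\bibitem[Degenne(2023)]{degenne2023}
R.~Degenne. On the existence of a complexity in fixed budget bandit identification. In {\em COLT}, 2023. arXiv:2303.09468.

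\bibitem[Dwork and Roth(2014)]{dwork2014}
C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. {\em Foundations and Trends in Theoretical Computer Science}, 9(3--4):211--407, 2014.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. {\em Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Jourdan and Azize(2025)]{jourdan2025}
M.~Jourdan and A.~Azize. Optimal best arm identification under differential privacy. arXiv:2510.17348, 2025.

\bibitem[Karnin et al.(2013)]{karnin2013}
Z.~Karnin, T.~Koren and O.~Somekh. Almost optimal exploration in multi-armed bandits. In {\em ICML}, 2013.

\bibitem[Karwa and Vadhan(2017)]{karwa2017}
V.~Karwa and S.~Vadhan. Finite sample differentially private confidence intervals. arXiv:1711.03908, 2017.

\bibitem[Kaufmann et al.(2016)]{kaufmann2016}
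E.~Kaufmann, O.~Capp\'e and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. {\em Journal of Machine Learning Research}, 17, 2016. arXiv:1407.4443.

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020}
T.~Lattimore and C.~Szepesv\'ari. {\em Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Shahrampour et al.(2017)]{shahrampour2017}
S.~Shahrampour, M.~Noshad and V.~Tarokh. On sequential elimination algorithms for best-arm identification in multi-armed bandits. {\em IEEE Transactions on Signal Processing}, 65, 2017. arXiv:1609.02606.
\end{thebibliography}

\appendix

\section{Useful Facts}
Hoeffding's lemma \citep{hoeffding1963} states that a random variable $X$ with values in $[0,1]$ satisfies
\begin{equation}
\EE\, e^{u(X-\EE X)}\le e^{u^2/8}\qquad(u\in\mathbb R).
\label{eq:hoeffding}
\end{equation}
If $\xi$ has density $\frac a2e^{-a|z|}$, direct integration gives
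\begin{equation}
\EE\, e^{u\xi}=(1-u^2/a^2)^{-1}\qquad(|u|<a).
\label{eq:laplace}
\end{equation}

\begin{lemma}[\citealp{bretagnolle1979}]
\label{lem:bh}
Let $P$ and $Q$ be probability distributions with the same finite support, and let $L=Q/P$. Every event $E$ satisfies $P(E^c)+Q(E)\ge\frac12\exp(\EE_P\log L)$.
\end{lemma}
\begin{proof}
The left side is at least $\EE_P[1\wedge L]$, and $\EE_P[1\vee L]\le2$. The Cauchy--Schwarz and Jensen inequalities give
\[
2\,\EE_P[1\wedge L]\ge \EE_P[1\wedge L]\,\EE_P[1\vee L]\ge\big(\EE_P\sqrt L\big)^2\ge\exp(\EE_P\log L).\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:privacy}}
\label{app:privacy}
The output is a function of the noisy averages formed in step~2. The noisy averages of the earlier phases determine which entries of the table are read in the current phase. So, on a fixed table $\mathbf x$, the joint density of the noisy averages is a product of Laplace densities, and at any given point each entry of $\mathbf x$ enters at most one factor. Changing that entry moves the centre of this factor by at most $1/n$, and so multiplies the factor by at most $e^{n\varepsilon/n}=e^\varepsilon$. Integrating gives \eqref{eq:dp}.\qed

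\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}
Let $\tau=T'/M$. Fix a phase $p$, and condition on a history of the earlier phases for which $i^*\in\mathcal A_p$. Put
\[
m=s_p\wedge d^2,\qquad r=\min\{s_{p+1}+1,\,d^2,\,K\},\qquad \Delta=\Delta_{(r)}.
\]
Then $2\le r\le d^2\wedge K$, and $m\le 8r$ by \eqref{eq:schedule}. Hence \eqref{eq:hardness} gives
\begin{equation}
m\le 8H\Delta^2\qquad\text{and}\qquad m\le 8H\varepsilon\Delta.
\label{eq:m}
\end{equation}

If $i^*$ is eliminated in phase $p$, then $\mathcal A_{p+1}\cup\{i^*\}$ contains at least $r$ arms. Some $j\in\mathcal A_{p+1}$ therefore has $\Delta_j\ge\Delta$, and this arm satisfies $\tmu_j\ge\tmu_{i^*}$. By a union bound over $j$ and $p$, inequality \eqref{eq:upper} follows once we show that
\begin{equation}
\PP(\tmu_j\ge\tmu_{i^*})\le 3e^{-\tau/(25H)}\qquad\text{for each }j\in\mathcal A_p\text{ with }\Delta_j\ge\Delta.
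\label{eq:pair}
\end{equation}

Fix such an arm $j$. Let $b=|\mathcal B_p|$ and $w_k=\alpha_{j,k}-\alpha_{i^*,k}$. On the event in \eqref{eq:pair},
\[
Z\coloneqq\sum_{k\in\mathcal B_p}w_k(\tmu_k-\mu_k)=\tmu_j-\tmu_{i^*}+\Delta_j\ge\Delta .
\]
We claim that
\begin{equation}
b\le m\qquad\text{and}\qquad b\,\|w\|_2^2\le 4m .
\label{eq:norm}
\end{equation}
If $d_p^2\ge s_p$, then $b=s_p=m$ and $\|w\|_2^2=2$. If $d_p^2<s_p$, then $b^2=d_p^2\le m$. In that case Cramer's rule expresses $\alpha_{i,k}$ as a ratio of determinants whose denominator is the maximal one, so $|\alpha_{i,k}|\le1$ and $\|w\|_2^2\le4b$. This proves \eqref{eq:norm}.

Take $t=\tau/(20H\Delta)$. From $n\ge\tau/b$, \eqref{eq:norm} and \eqref{eq:m},
\[
\frac{t^2\|w\|_2^2}{8n}\le\frac{t^2m}{2\tau}\le\frac{\tau}{100H},
\qquad
\frac{t^2\|w\|_2^2}{(n\varepsilon)^2}\le\Big(\frac{2tm}{\tau\varepsilon}\Big)^2\le\frac{16}{25}.
\]
The rewards and noises of phase $p$ are independent. By \eqref{eq:hoeffding}, \eqref{eq:laplace} and the inequality $\prod_k(1-x_k)\ge1-\sum_kx_k$ for $x_k\in[0,1]$,
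\[
\EE\, e^{tZ}\le\exp\Big(\frac{t^2\|w\|_2^2}{8n}\Big)\prod_{k\in\mathcal B_p}\Big(1-\frac{t^2w_k^2}{(n\varepsilon)^2}\Big)^{-1}\le\frac{25}{9}\,e^{\tau/(100H)} .
\]
Since $t\Delta=\tau/(20H)$, we get $\PP(Z\ge\Delta)\le e^{-t\Delta}\,\EE\, e^{tZ}\le3e^{-\tau/(25H)}$. This proves \eqref{eq:pair}, and hence \eqref{eq:upper}. Inequality \eqref{eq:upper65} follows because $\frac1{25}-\frac1{65}>\frac1{41}$.\qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
Let $d\ge4$ and $\varepsilon>0$. Take $K=d$ arms whose feature vectors are the standard basis of $\mathbb R^d$, and put
\[
\gamma_1=0,\qquad \gamma_k=\sqrt{k/d^3}\le\tfrac14\quad(2\le k\le d).
\]
For $i\in[d]$, let $v_i$ be the instance with privacy parameter $\varepsilon$ and Bernoulli rewards in which arm $i$ has mean $\frac12+\gamma_i$ and every other arm $k$ has mean $\frac12-\gamma_k$. The best arm of $v_i$ is $i$, and $v_i$ agrees with $v_1$ outside arm $i$.

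The positive gaps of $v_1$ are $\gamma_2,\dots,\gamma_d$. In $v_i$ with $i\ge2$, arm $1$ has gap $\gamma_i$ and each arm $k\notin\{1,i\}$ has gap at least $\gamma_k$. So $\Delta_{(k)}\ge\gamma_k$ in every $v_i$, which gives
\begin{equation}
\Hb(v_i)\le d^3,\qquad \Hp(v_i)\le d^2/\varepsilon .
\label{eq:family}
\end{equation}

\begin{lemma}
\label{lem:family}
For every private policy $\pi$ and every $T$, the error probabilities $q_i=\PP_{v_i}^\pi(\hat I_T\ne i)$ satisfy
\[
\max_{i\in[d]}q_i\ge\tfrac14e^{-\rho T},\qquad\text{where}\quad\rho=\varepsilon\wedge\frac{32}{d^3\log d}.
\]
\end{lemma}
\begin{proof}
Write $\PP_i$ and $\EE_i$ for probability and expectation under $v_i$ and $\pi$. We prove the bound for each of the two terms in $\rho$.

{\em The first term.} Generate reward tables for $v_1$ and $v_2$ that agree outside row $2$. They differ in at most $T$ entries. Applying \eqref{eq:dp} once for each such entry and averaging over the tables gives
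\[
1-q_1=\PP_1(\hat I_T=1)\le e^{\varepsilon T}\,\PP_2(\hat I_T=1)\le e^{\varepsilon T}q_2 .
\]
Hence $q_1+q_2\ge e^{-\varepsilon T}$.

{\em The second term.} We have $\sum_{k=2}^d\EE_1N_k\le T$ and $\sum_{k=2}^d\frac1k\ge\log\frac{d+1}2\ge\frac12\log d$. So some arm $i\ge2$ satisfies
\begin{equation}
\EE_1N_i\le\frac{2T}{i\log d}.
\label{eq:pigeon}
\end{equation}
Let $L$ be the likelihood ratio of $\PP_i$ to $\PP_1$ for the sequence of pulls, observed rewards and recommendation. The factors from the policy and from the other arms cancel. Each pull of arm $i$ adds $\ell$ to $\log L$ if its reward is $1$, and $-\ell$ otherwise, where
\[
\ell=\log\frac{1+2\gamma_i}{1-2\gamma_i}\le\frac{4\gamma_i}{1-2\gamma_i}\le8\gamma_i .
\]
Under $\PP_1$, each such increment has conditional mean $-2\gamma_i\ell\ge-16i/d^3$ given the past. By \eqref{eq:pigeon}, $\EE_1\log L\ge-32T/(d^3\log d)$. Lemma~\ref{lem:bh} with $E=\{\hat I_T=1\}$ now gives
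\[
q_1+q_i\ge\frac12\exp\Big(-\frac{32T}{d^3\log d}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By \eqref{eq:family}, every $D(v_i)$ is at most
\[
\bar D=c\,(\log d)^{\beta_1}\big(d^{3\beta_2}+(d^2/\varepsilon)^{\beta_3}\big).
\]
We choose $d$ and $\varepsilon$ so that $\rho\bar D<1$. If $\beta_3<1$, fix $d=4$; then $\rho\bar D\le\varepsilon\bar D\to0$ as $\varepsilon\to0$. If $\beta_3=1$, then $\beta_1<1$ or $\beta_2<1$, and for any fixed $\varepsilon$,
\[
\rho\bar D\le32c\,(\log d)^{\beta_1-1}\Big(d^{3(\beta_2-1)}+\frac1{\varepsilon d}\Big)\to0\qquad\text{as }d\to\infty .
\]
With this choice, there is a $T_0$ such that $\frac14e^{-\rho T}>e^{-T/\bar D}\ge e^{-T/D(v_i)}$ for all $T\ge T_0$ and all $i$. Lemma~\ref{lem:family} gives \eqref{eq:lower} with $\mathcal V=\{v_1,\dots,v_d\}$, and \eqref{eq:minimax} follows at once.
\end{proof}

\begin{remark}
An intermediate result of \citet[Lemma~H.5]{chen2024} has an exponent of order $T/(\Hp\log d)$. Theorem~\ref{thm:lower} does not need this, but a bound of the same order can also be obtained without early stopping, through a Bernoulli version of the lemma of \citet{karwa2017}.

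Let $\varepsilon\le1$ and use $\gamma_k=k/(4d)$ for $k\ge2$, so that $\Hp\le4d/\varepsilon$ throughout the family. Choose $i$ as in \eqref{eq:pigeon}, and fix an output $z\in[K]^{T+1}$ that contains $N_i(z)$ pulls of arm $i$. The probability that $\pi(\mathbf x)=z$ depends on row $i$ of $\mathbf x$ only through its first $N_i(z)$ entries. Starting from $v_i$, lower the means of these entries from $\frac12+\gamma_i$ to $\frac12-\gamma_i$, one at a time. At each step, let $f_0$ and $f_1$ be the probabilities of $z$ given that the entry equals $0$ and $1$. The probability of $z$ is at least $f_0\wedge f_1$, and by \eqref{eq:dp} it changes by
\[
2\gamma_i(f_0-f_1)\le2\gamma_i(e^\varepsilon-1)(f_0\wedge f_1)\le4\varepsilon\gamma_i\,(f_0\wedge f_1).
\]
Hence $\PP_1(z)\le e^{4\varepsilon\gamma_iN_i(z)}\,\PP_i(z)$. Lemma~\ref{lem:bh} for the two laws of the output, together with \eqref{eq:pigeon}, gives $q_1+q_i\ge\frac12\exp(-2\varepsilon T/(d\log d))$. So some $v\in\{v_1,v_i\}$ has error probability at least $\frac14\exp(-8T/(\Hp(v)\log d))$.
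\end{remark}

\end{document}
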